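# The Tighter Step Size of Structural Maxent Has No Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortes, Kuznetsov, Mohri and Syed (2015) train Structural Maxent models with two coordinate descent algorithms. From any point, StructMaxent1 decreases the objective at least as much as StructMaxent2. We show that it nevertheless has no dimension-free convergence rate. For every $T$, we construct an instance with $O(\log^2 T)$ features in $[-1,1]$ on which, after $T$ rounds, StructMaxent1 is still at least $1/2$ above the objective value of a reference vector. That vector has a single nonzero weight, bounded by an absolute constant, and is not required to be the minimizer. The penalties are positive, unequal and chosen as a function of $T$. In contrast, for all penalties, StructMaxent2 comes within $\epsilon\le 1$ of every reference vector of $L_1$-norm at most $B\ge1$ in $O(B^{12}/\epsilon^{10})$ rounds. We also prove that StructMaxent1 has a polynomial rate once its steps are stopped at zero.

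## 1. Introduction

Maxent models are widely used for density estimation, notably in language processing (Berger et al., 1996) and ecology (Dudík et al., 2007). The Structural Maxent models of Cortes et al. (2015) draw features from several families and penalize each family according to its complexity. Their learning guarantee compares the solution with an arbitrary reference vector, at a price governed by the weighted $L_1$-norm of that vector.

Since the families can be very large, features are added greedily. StructMaxent1 and StructMaxent2 select the same feature and differ in the upper bound that defines their step. The first uses a tighter bound and is presented as the faster of the two. Theorem 3 of Cortes et al. (2015) states that both converge, but gives no rate. The natural counterpart of the learning guarantee would be a *dimension-free rate*: a bound, depending only on $B$ and $\epsilon$, on the number of rounds needed to come within $\epsilon$ of any reference vector of norm at most $B$.

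Such rates are known for closely related methods. Mukherjee et al. (2013) proved a bound of $13B^6\epsilon^{-5}$ for AdaBoost, whose step is the special case of the StructMaxent1 step with zero penalties and zero target means. Matching pursuit also has a polynomial rate (DeVore & Temlyakov, 1996), with an exponent determined by Klusowski & Siegel (2023). The lower bounds in these works are polynomial in the norm and the accuracy.

With an $L_1$ penalty, the selection rule of StructMaxent is known as the Gauss–Southwell-s rule. Nutini et al. (2015) observed that one of its steps can make little progress. Karimireddy et al. (2019) obtained rates in terms of the diameter of a level set by forbidding steps that cross zero.

This paper shows that StructMaxent1, which allows such steps, has no dimension-free rate at all. With $N$ features and suitably chosen unequal penalties, it can need $\exp(\Omega(\sqrt N))$ rounds although $B$ and $\epsilon$ are absolute constants. Thus, a bound polynomial in the number of features is also impossible.

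In Section 2, we describe the two algorithms. Section 3 presents the lower bound and its construction. In Section 4, we give polynomial rates for StructMaxent2 and for StructMaxent1 stopped at zero. The latter shows that crossing steps are responsible for the failure.

## 2. StructMaxent algorithms

### 2.1. Objective

An instance consists of a finite set $\mathcal X$, a prior $\mathsf p_0$ with full support, a sample $S$, features $\Phi_1,\dots,\Phi_N\colon\mathcal X\to[-1,1]$, and penalties $\beta_1,\dots,\beta_N>0$. Cortes et al. (2015) derive the penalty of a feature from the complexity of its family. We treat the penalties as inputs, as the algorithms do. The objective is

$$F(\mathbf w)=\sum_i\beta_i|w_i|-\mathbf w\cdot \mathrm E_S[\mathbf\Phi]+\log \mathrm E_{\mathsf p_0}[e^{\mathbf w\cdot\mathbf\Phi}].$$

It is convenient to set $\phi_i=(1+\Phi_i)/2\in[0,1]$ and $\mathbf v=2\mathbf w$, and to associate with each feature the interval

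$$[l_i,u_i]=\big[\mathrm E_S[\phi_i]-\beta_i/2,\ \mathrm E_S[\phi_i]+\beta_i/2\big].$$

With $v^\pm=\max(\pm v,0)$, the objective becomes

$$F(\mathbf v)=\log \mathrm E_{\mathsf p_0}[e^{\mathbf v\cdot\boldsymbol\phi}]+\sum_i\big(u_iv_i^--l_iv_i^+\big).\tag{1}$$

We write $q_i$ for the mean of $\phi_i$ under the current distribution, which is proportional to $\mathsf p_0e^{\mathbf v\cdot\boldsymbol\phi}$. StructMaxent1 requires $0<l_i<u_i<1$ and $0<q_i<1$. This is condition (8) of Cortes et al. (2015), and we assume it whenever that algorithm is discussed.

### 2.2. Direction

Both algorithms start from $\mathbf v_0=0$. In each round, they select the feature with the largest *priority*:

$$|q_i-l_i|\ \text{ if }v_i>0,\qquad |q_i-u_i|\ \text{ if }v_i<0,\qquad \operatorname{dist}(q_i,[l_i,u_i])\ \text{ if }v_i=0.$$

The priorities are the absolute values of the entries of the smallest subgradient of $F$. By convexity, a step therefore decreases $F$ by at most its priority times its length.

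### 2.3. Step sizes

We drop the index of the selected feature. A step $\eta$ adds $\log \mathrm E[e^{\eta\phi}]$ to the first term of (1). Each algorithm replaces this quantity by an upper bound and minimizes over $\eta$.

StructMaxent1 uses $\log(1-q+qe^\eta)$. With $\operatorname{logit}q=\log\frac q{1-q}$, the new weight is

$$\begin{cases}v+\operatorname{logit}l-\operatorname{logit}q&\text{if this is positive,}\\ v+\operatorname{logit}u-\operatorname{logit}q&\text{if this is negative,}\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

For a $\{0,1\}$-valued feature, the first two cases make the new mean exactly $l$ and $u$, respectively. StructMaxent2 uses the bound $q\eta+\eta^2/8$.

A step is *crossing* if it reverses the sign of a nonzero weight, *zeroing* if it ends at zero, and *full* otherwise. A weight can leave zero only by a full step. Hence there are at most as many zeroing steps as full steps.

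**Proposition 1.** *From any point, the StructMaxent1 step decreases $F$ at least as much as the StructMaxent2 step on the same feature.*

*Proof.* Let $q(\eta)$ be the mean of $\phi$ after a step $\eta$. A $[0,1]$-valued variable with mean $q$ has variance at most $q(1-q)$, so $\operatorname{logit}q(\eta)$ has derivative at most one. Thus, for $\eta>0$,

$$q(\eta)\le\frac{qe^\eta}{1-q+qe^\eta}\le q+\frac\eta4,$$

and the inequalities are reversed for $\eta<0$. These are the derivatives of $\log \mathrm E[e^{\eta\phi}]$ and of its two upper bounds. Therefore the second step lies between $0$ and the first, and $F$ is nonincreasing up to the first. □

## 3. Lower bound

**Theorem 2.** *There is an absolute constant $B_0$ with the following property. For every $T\ge2$, there are an instance with uniform prior and $O(\log^2T)$ features, and a vector $\mathbf w$ with one nonzero entry and $\|\mathbf w\|_1\le B_0$, such that the iterates of StructMaxent1 satisfy*

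$$F(\mathbf w_t)\ge F(\mathbf w)+\tfrac12\qquad\text{for all }t\le T.$$

*No ties occur in these rounds.*

The proof is completed in Appendix A. The instance is a worst-case one. Its domain grows with $T$, its smallest penalty tends to zero, and its sample consists of repetitions of one point. The theorem concerns the penalized objective, and it is compatible with convergence on each fixed instance.

### 3.1. Principle

We first describe the idea informally. The reference vector puts its weight on the indicator of a set whose prior mass is far too small. We make the algorithm fill this set by other means, without decreasing the objective much.

Consider a feature with $l\ll u$ and a slightly negative weight, and suppose that its mean suddenly drops almost to zero. Its priority is then about $u$, so it is selected. But the step (2) crosses zero and is computed from $l$. It can multiply the mass of a set by an enormous factor, while its positive part gains only $l$ per unit of length.

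With $n$ such *lift* features, a mass $f$ can be held in place with priorities of only $f/n$. At this low priority, a *clock* feature can travel a long way at little cost. It prepares a permanent replacement for 99% of the mass, and new lifts hold the rest. The process then repeats with $f/100$ in place of $f$.

### 3.2. Scripts

As in lower bounds for matching pursuit (Livshitz & Temlyakov, 2003), we build some of the features from the trajectory that we want the algorithm to follow.

Fix a finite space, an initial distribution with full support, and some *ordinary* features with intervals $0<l<u<1$. A *script* is a finite sequence of rounds of two kinds:

- A step (2) on an ordinary feature, ending at a nonzero weight. Its *cost* is the decrease of (1) that it causes.
- A *jump*, which replaces the current distribution $\mathsf p$ by a specified distribution $\mathsf p'$ with full support. A jump has an assigned priority $\sigma\in(0,1/4)$ until it is used, and priority zero afterwards. Its cost is $D_\infty(\mathsf p'\|\mathsf p)+4\sigma$, where $D_\infty(\mathsf p'\|\mathsf p)=\log\max_x\mathsf p'(x)/\mathsf p(x)$.

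A script is *greedy* if, in every round, its action has strictly larger priority than every other ordinary feature and jump.

**Lemma 3.** *Fix a greedy script, a vector $\mathbf v$ of ordinary weights, and $\delta>0$. There is an instance with uniform prior, and with one additional feature per jump, on which StructMaxent1 makes the selections of the script without ties. During these rounds, $F$ decreases by at most the total cost plus $\delta$. Moreover, $F(\mathbf v)$ is within $\delta$ of its value for the ordinary features alone.*

*Proof.* For each jump, add an independent bit $z$ with $\Pr[z=1]=2\sigma$. Let $\psi=\log(\mathsf p/\mathsf p')+D_\infty(\mathsf p'\|\mathsf p)\ge0$, and add the feature $z/2+\theta\psi$. For small $\theta>0$, it takes values in $[0,1]$. If $q$ is its mean just before the jump, define its interval by

$$\operatorname{logit}u=\operatorname{logit}q-1/\theta,\qquad l=u/2.$$

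Its step is then exactly $-1/\theta$. This changes the law of the original coordinates from $\mathsf p$ to $\mathsf p'$. It decreases $F$ by at most $D_\infty(\mathsf p'\|\mathsf p)-\log(1-2\sigma)$, which is at most the cost of the jump.

As $\theta\to0$, the priority of this feature tends to $\sigma$ in every round up to the jump, and to zero in every later round. The script is finite and its inequalities are strict, so it is followed for small $\theta$. Fix such a $\theta$.

It remains to provide a sample. Add a point $x_*$ with $\phi_i(x_*)=(l_i+u_i)/2$ for all $i$. Let $S$ consist of repetitions of $x_*$, and set $\beta_i=u_i-l_i$.

Priorities and steps depend continuously on the prior as long as the selections and the signs of the weights do not change. By induction on the rounds, the run therefore changes arbitrarily little if $x_*$ has a sufficiently small prior mass and all masses are approximated by rationals. Splitting points into copies then makes the prior uniform. □

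### 3.3. Construction

Let $K$ be a large absolute integer constant, and let $f_0>0$ be sufficiently small in terms of $K$. Given $J\ge1$, define

$$f_j=100^{-j}f_0,\qquad n_j=\min(K^j,KJ),\qquad s_j=f_j/n_j,\qquad \zeta=s_{J+1}^2.$$

Then $n_0=1$ and, uniformly in $J$,

$$s_{j+1}\le \frac{s_j}{100},\qquad n_{j+1}s_j\le Kf_j,\qquad \sum_{j=1}^J\frac1{n_j}\le\frac3K,\qquad e^{-1/f_j}\le s_j^3.\tag{3}$$

**Space.** The *core* consists of a point $o$, points $c_j,d_j$ for $0\le j\le J$, and sets $W_j=\{y_{j,1},\dots,y_{j,n_j}\}$ for $1\le j\le J+1$. Define

$$Q_j=\bigcup_{k=j}^J\big(\{d_k\}\cup W_{k+1}\big),\qquad P_j=W_j\cup Q_j,\qquad G_j=Q_j\cup\{c_j\}.$$

Thus $Q_j=\{d_j\}\cup P_{j+1}$. We assign *nominal masses* $\rho(d_j)=99f_{j+1}$ and $\rho(y_{j,i})=s_j$, so that $\rho(Q_j)\le2f_j$.

A point of the space is a core point $y$ together with bits $\tau_{j,i}$, one for each $y_{j,i}$, and bits $\xi_j$ for $1\le j\le J$. We require $\tau_{j,i}=0$ when $y=y_{j,i}$.

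A *state* is a distribution of the following form. The core point has law $\nu$. Given $y$, the bits are independent, $\xi_j$ has mean $r_j$, and $\tau_{j,i}$ has mean $t_{j,i}$ unless $y=y_{j,i}$.

**Ordinary features.** In the table, indicators refer to the core point.

| Feature | $\phi$ | $[l,u]$ |
|---|---|---|
| target | $1_{P_1}$ | $[f_1,\,2f_1]$ |
| pool $j$, for $0\le j\le J$ | $1_{G_j}$ | $[2f_j,\,4f_j]$ |
| lift $(j,i)$, for $y_{j,i}\in W_j$ | $\tau_{j,i}+1_{y_{j,i}}$ | $[4s_{j-1}s_j,\ (20+i/n_j)s_{j-1}]$ |
| clock $j$, for $1\le j\le J$ | $\frac12+\frac14\big(\frac1{99}1_{d_j}-1_{P_{j+1}}-f_{j+1}\xi_j\big)$ | $[\frac12,\,\frac34]$ |

**States.** For $0\le j\le J+1$, the state $\pi_j$ has the following core law $\nu_j$.

- For $k<j$, $\nu_j(c_k)=f_k$ and $\nu_j(d_k)=\rho(d_k)$. For $k\ge j$, $\nu_j(c_k)=3f_k$.
- On $W_k$ with $1\le k<j$, $\nu_j=\zeta\rho$.
- If $j\ge1$, then $\nu_j=e^{-1/f_j}\rho$ on $Q_j$. The points of $W_j$ have equal masses, chosen so that $\nu_j(P_j)=f_j$.
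- If $j=0$, then $\nu_0(d_0)=2s_0^2\rho(d_0)$, and $\nu_0=e^{1-1/f_1}\rho$ on $P_1$.
- The remaining mass, which exceeds $1/2$, is on $o$.

The bit probabilities of $\pi_j$ are

$$t_{k,i}=\begin{cases}4s_{k-1}s_k&k\le j,\\40s_{k-1}&k>j,\end{cases}\qquad r_k=\begin{cases}\zeta&k<j,\\3600/n_k&k\ge j.\end{cases}$$

The script starts at $\pi_0$. Its stage $j$, for $0\le j\le J$, leads from $\pi_j$ to $\pi_{j+1}$.

## 4. Convergence analysis

The following guarantees hold for all penalties and any number of features. In both, $B\ge1\ge\epsilon>0$, and $\mathbf w$ is any vector with $\|\mathbf w\|_1\le B$.

**Theorem 4.** *StructMaxent2 satisfies $F(\mathbf w_T)\le F(\mathbf w)+\epsilon$ whenever $T\ge(2B)^{12}/\epsilon^{10}$.*

The proof is given in Appendix B. In particular, on the instances of Theorem 2, StructMaxent2 comes within $1/4$ of the reference value in a number of rounds independent of $T$.

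Define *stopped StructMaxent1* by replacing every crossing step with the step to zero. This is the modification used by Karimireddy et al. (2019) for proximal steps and line search.

**Theorem 5.** *Stopped StructMaxent1 satisfies $F(\mathbf w_T)\le F(\mathbf w)+\epsilon$ whenever $T\ge2B(2B/\epsilon)^{36}$.*

The proof is given in Appendix C. Both proofs adapt the potential argument of Mukherjee et al. (2013), which charges the growth of the weights to the decrease of the objective. We have not optimized the exponents.

## 5. Conclusion

The convergence guarantee for Structural Maxent can be strengthened to a dimension-free rate for StructMaxent2. For arbitrary positive penalties, this is impossible for StructMaxent1, although each of its steps is at least as good. Stopping its steps at zero restores a polynomial rate.

Our lower bound leaves open the case of equal penalties, and the case where the reference vector must be the exact minimizer. It does not cover the algorithm of Dudík et al. (2007), which selects features by their guaranteed decrease of the objective.

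## A. Proof of the lower bound

Implicit constants in this appendix do not depend on $K$, $f_0$ or $J$.

### A.1. States and priorities

We use three facts that follow directly from the definitions.

1. Ordinary steps map states to states. A step changes only $\nu$ and the probability of the feature's own bit, if it has one. A step $\eta$ on lift $(k,i)$ multiplies the mass of $y_{k,i}$, relative to all other core points, by $e^\eta/(1-t_{k,i}+t_{k,i}e^\eta)$.
2. If a feature's weight and its own bit probability are unchanged, its priority changes by at most the total variation change in $\nu$.
3. The divergence $D_\infty$ between two states is at most that between their core laws plus the sum of those between their Bernoulli laws.

We assume inductively that stage $j$ starts at $\pi_j$ with the following signs. The pools and clocks of index less than $j$, and the lifts $(k,i)$ with $k\le j$, have positive weights. All other ordinary weights are zero. Each stage $k$ has two jumps, whose priorities will lie in $[2s_k,10s_k]$.

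The *background* of stage $j$ consists of all features and jumps except the lifts $(j+1,i)$, clock $j$, and the two jumps of that stage. By (3), $\nu_j(Q_j)\le s_j^2/2$. By telescoping, $\nu_j(P_k)\in[f_k,f_k+\zeta]$ for $1\le k\le j$. Hence the background priorities at $\pi_j$ are bounded as follows.

| Background item | Bound |
|---|---|
| pools, clocks and lifts of index $k<j$ | $\zeta$ |
| lifts $(j,i)$ | $s_j$ |
| pools of index $k\ge j$, and used jumps | $0$ |
| target | $f_1$ if $j=0$, and $0$ otherwise |
| lifts $(k,i)$ with $k>j+1$ | $20s_{j+1}+s_j^2$ |
| later clocks and jumps | $10s_{j+1}+s_j^2$ |

All of these are at most $s_j$.

### A.2. One stage

The stage has six phases. During the first four, core masses outside $Q_j$ change only by a common factor. Let $\omega$ be the current core law, rescaled to agree with $\nu_j$ outside $Q_j$. The estimates below show inductively that

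$$\omega(Q_j)\le4s_j^2f_j+9s_j^2f_{j+1}+2f_je^{-1/f_j}\le s_j^2/2.$$

Consequently, $\nu$ and $\omega$ agree within a factor $1\pm s_j^2$, and $\nu$ is within $s_j^2$ of $\nu_j$ in total variation. **Background priorities therefore remain below $1.1s_j$ until the second jump is used.** We give that jump priority $2s_j$. The first jump will have a priority in $[3s_j,10s_j]$.

**Phase 1: negative weights.** The unused lifts $(j+1,i)$ have a common mean in $[40s_j,40s_j+s_j^2]$ and distinct upper endpoints. Their priorities are therefore distinct and lie in $[19s_j,21s_j]$. Clock $j$ has priority at most $10s_j$.

A step on one of these lifts gives it a weight in $(-1,0)$ and makes its mean equal to $u$. Its priority then stays below $s_j^2$ until the first jump. Hence each of these lifts is selected once, in increasing order of $i$.

Each $\omega(y_{j+1,i})$ is multiplied by a factor in $[1/e,1]$. The total cost is at most $21n_{j+1}s_j=O(Kf_j)$.

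**Phase 2: the clock.** In stage $0$, skip this phase and give the first jump priority $3s_0$. Otherwise, repeat steps on clock $j$ until, for the first time,

$$\omega(d_j)\ge2s_j^2\rho(d_j).\tag{4}$$

A total weight $v$ on the clock multiplies $\omega(d_j)$ by $e^{v/396}$. It multiplies $\omega$ on $P_{j+1}$ by $e^{-v/4}$, and the odds of $\xi_j$ by $e^{-vf_{j+1}/4}$. While $v\le4/f_{j+1}$ and $\nu(Q_j)\le s_j^2$, its priority is

$$\tfrac12-q\in\big[9s_j/e-s_j^2,\ 9s_j+s_j^2\big]\subset[3s_j,10s_j].$$

Each step then has length $-\operatorname{logit}q\in[12s_j,1]$. Up to and including the stopping time, we thus have $e^{v/396}\le4s_j^2e^{1/f_j}$. This implies both provisional bounds, and (4) is reached after finitely many steps. By (3), the final weight satisfies

$$1/f_j\le v\le396(1/f_j-1).\tag{5}$$

The priority of the clock decreases strictly, because its mean increases strictly with its weight. Give the first jump a priority strictly between the clock's priorities just before and just after its last step. The clock is then selected for exactly the prescribed rounds, and the first jump is selected next.

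This phase lasts at least $1/f_j$ rounds and costs at most $10s_j\cdot4/f_{j+1}=O(1/n_j)$. At its end,

$$2s_j^2\rho(d_j)\le\omega(d_j)\le4s_j^2\rho(d_j),\qquad \omega\ge e^{-1/f_{j+1}}\rho\ \text{ on }P_{j+1}.\tag{6}$$

The second bound uses (5) and $1/f_j+1+99(1/f_j-1)\le1/f_{j+1}$. In stage $0$, (6) follows from the definition of $\nu_0$.

**Phase 3: the first jump.** This jump sets

$$\omega=e^{-1/f_{j+1}}\rho\ \text{ on }P_{j+1},\qquad t_{j+1,i}=t':=e^{-1/f_{j+1}}s_{j+1}/s_j\ \text{ for all }i,$$

and, if $j\ge1$, it sets $r_j=\zeta$. Other values of $\omega$ and other bit probabilities are unchanged.

All of these changes are decreases; for the core, this is (6). Decreasing a bit probability from $t\le1/2$ contributes at most $2t$ to $D_\infty$, and the core contributes $O(s_j^2)$. The cost is therefore $O(Kf_j)$, plus $O(1/n_j)$ if $j\ge1$. From now until the second jump, the clock has priority at most $s_j^2$.

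**Phase 4: crossing steps.** The lifts $(j+1,i)$ that still have negative weights have a common mean $q\in[t',2t']$. Their priorities $u-q$ are distinct and exceed $19s_j$, so the largest is selected.

Write $l=4s_js_{j+1}$. By (3),

$$1<\operatorname{logit}l-\operatorname{logit}q\le1/f_{j+1}.$$

The step therefore crosses zero and makes the mean equal to $l$.

This step preserves the ratio $\nu(y_{j+1,i})/\Pr[\tau_{j+1,i}=1]$, which lies in $[s_j/2,2s_j]$. Since the two probabilities now sum to $l$, we obtain

$$s_j^2s_{j+1}\le\omega(y_{j+1,i})\le9s_j^2s_{j+1},\qquad (1-2s_j)l\le t_{j+1,i}\le l.\tag{7}$$

The priority of this lift stays below $s_j^2$ until the second jump. Thus each lift is selected once, in decreasing order of $i$.

An upward step increases the first term of (1). The cost of each step is therefore at most $21s_j+l/f_{j+1}$, and the total cost is at most $21Kf_j+4s_j$.

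**Phase 5: the second jump.** Every other priority is now below $2s_j$, so this jump is selected. Its destination is

$$\widetilde\pi\ \propto\ \pi_{j+1}\cdot\big(s_j^2\,1_{G_j}+1_{G_j^c}\big).$$

Since $\nu_{j+1}(G_j)=2f_j$, the normalizing factor is $1+O(f_j)$.

By (6), (7) and the definitions of the states, the unnormalized mass of every core point $y\ne o$ in this expression is at most $\omega(y)$. Also, $\nu_{j+1}(o)/\nu_j(o)=1+O(f_j)$. Hence the core contributes $O(f_j)$ to $D_\infty$.

The only bit probabilities that change are the $t_{j+1,i}$, which become $l$. By (7), each contributes $O(s_j)$. The total cost is $O(Kf_j)$.

**Phase 6: the pool.** Pool $j$ now has priority $\gamma=2f_j-\widetilde\pi(G_j)\ge1.9f_j$. For every ordinary feature,

$$\mathrm E_{\pi_{j+1}}[\phi]-\mathrm E_{\widetilde\pi}[\phi]=\gamma\big(\mathrm E_{\pi_{j+1}}[\phi\mid G_j]-\mathrm E_{\pi_{j+1}}[\phi\mid G_j^c]\big).$$

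For every feature other than pool $j$, the difference in parentheses has absolute value at most $2/3$. For clocks, this follows from their range. The remaining features have conditional mean at most $40s_0$ at both $c_j$ and $o$. These two points carry at least half the mass of $G_j$ and of $G_j^c$, respectively.

At $\pi_{j+1}$, with the present signs, every other priority is at most $21s_{j+1}$. At $\widetilde\pi$, it is therefore at most $21s_{j+1}+2\gamma/3<\gamma$.

Pool $j$ is thus selected. Its step is exactly $\log(1/s_j^2)$ and leads to $\pi_{j+1}$, at a cost of at most $4f_j\log(1/s_j)$. The signs of the weights are those required at the start of the next stage.

### A.3. Completion of the proof

The script is greedy. By (3), its total cost is

$$O\Big(\sum_{j=0}^J f_j\Big(K+\log\frac1{s_j}\Big)+\sum_{j=1}^J\frac1{n_j}\Big)=O\Big(Kf_0+f_0\log\frac1{f_0}+\frac1K\Big).$$

Choose $K$, and then $f_0$, so that this is at most $1/10$ for every $J$.

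Let $\mathbf v$ put weight $1/f_1$ on the target and zero elsewhere. Since $\rho(P_1)\le3f_1$,

$$F(\mathbf v)\le\log\big(1+e^{1/f_1}\nu_0(P_1)\big)-1\le3ef_1-1\le-\tfrac9{10}.$$

Now apply Lemma 3 with $\delta=1/10$. Since $F(0)=0$, every iterate of the script has objective at least $F(\mathbf v)+1/2$.

By Phase 2, the script lasts at least $1/f_J\ge100^J$ rounds. It uses $O(KJ^2)$ features. Taking $J=\lceil\log T\rceil$ and $B_0=1/(2f_1)$ proves Theorem 2. □

## B. Rate of StructMaxent2

Let $V=2B$ and $\mathbf v=2\mathbf w$. Write $a_t=F(\mathbf v_t)-F(\mathbf v)$ and $\Delta_t=a_{t-1}-a_t\ge0$. Let $\gamma_t\le1$ be the priority selected in round $t$. By convexity,

$$a_{t-1}\le\gamma_t\|\mathbf v_{t-1}-\mathbf v\|_1,\tag{8}$$

and in particular $a_0\le V$. Suppose that $a_T>\epsilon$. All rounds below are at most $T$.

**Growth of the weights.** The bound minimized by StructMaxent2 is $\frac14$-strongly convex. Hence a step $\eta$ gives $\Delta_t\ge\eta^2/8$. A full step has length $4\gamma_t$. Define

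$$b_t=V+\sum_i\max_{s\le t}|v_{s,i}|,\qquad g_t=a_{t-1}/b_{t-1}.$$

The sequence $g_t$ is nonincreasing, and $\gamma_t\ge g_t$ by (8).

A step that increases $b_t$ has length at least $4g_t$. This is immediate for a full step. A crossing step that increases $b_t$ is longer than the first step on the same feature, which was full. It follows that $\Delta_t\ge g_t(b_t-b_{t-1})/2$, that is,

$$b_t\le b_{t-1}(1+2\Delta_t/a_{t-1}).$$

Since $(1-x)^2(1+2x)\le1$ on $[0,1]$, we obtain

$$a_t^2b_t\le V^3,\qquad \gamma_t\ge a_{t-1}^3/V^3.\tag{9}$$

Let $R=V^6/\epsilon^5\ge1$. A full step has $\Delta_t\ge2a_{t-1}^6/V^6$, so it increases $a^{-5}$ by at least $10/V^6$. There are therefore at most $R/10$ full steps.

**Length of the path.** Suppose that a step first moves a weight a distance $x$ towards zero. Along this portion, the slope of the minimized bound is affine, starts at $-\gamma_t$ and remains nonpositive. Hence $\Delta_t\ge\gamma_tx/2$. By (9), the total movement towards zero is at most

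$$2V^3\sum_t\Delta_t/a_{t-1}^3\le V^3/\epsilon^2.$$

The total movement away from zero exceeds the movement towards zero by $\|\mathbf v_T\|_1\le V^3/\epsilon^2$. The path thus has $L_1$-length at most $3V^3/\epsilon^2$.

**Crossing steps.** Consider a maximal period during which a given weight is nonzero, and two consecutive crossings in it, in rounds $s<t$. By symmetry, suppose that the first is upward. The mean of the feature is below $l$ before round $s$ and equals $l+\gamma_t$ before round $t$.

Covariances of $[0,1]$-valued variables are at most $1/4$ in absolute value. Therefore

$$\|\mathbf v_{t-1}-\mathbf v_{s-1}\|_1\ge4\gamma_t\ge4\epsilon^3/V^3.$$

The period thus contains at most $1+3R/4$ crossings. Every such period begins with a full step. Counting full, zeroing and crossing steps gives $T\le(R/10)(3+3R/4)<R^2$, which proves Theorem 4. □

## C. Rate of stopped StructMaxent1

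Even without crossings, StructMaxent1 can take very long steps that gain little. The next lemma shows that this happens only when the targeted mean is close to an endpoint of $[0,1]$. Here $\operatorname{kl}$ denotes the binary relative entropy.

**Lemma 6.** *Let $0<r<q<1$, $\gamma=q-r$ and $\ell=\operatorname{logit}q-\operatorname{logit}r$. Then*

$$\operatorname{kl}(r\|q)\ge\tfrac\ell8\sqrt{\gamma\min(\gamma,r)}.$$

*Proof.* The function $h(x)=r(1-r)(e^x-1)/(1-r+re^x)$ is increasing, satisfies $h(\ell)=\gamma$, and has

$$\operatorname{kl}(r\|q)=\int_0^\ell h(x)\,dx\ge\tfrac\ell2\,h(\ell/2).$$

Let $z=e^{\ell/2}$. Since $1-r+rz^2\ge(1-r+rz)^2$,

$$\frac{h(\ell/2)}\gamma\ge\frac{1-r+rz}{z+1},\qquad \frac{h(\ell/2)^2}\gamma\ge r(1-r)\frac{z-1}{z+1}.$$

The first bound is at least $1/4$ if $z\le3$ or $r\ge1/2$. Otherwise, the second is at least $r/4$. In both cases, $h(\ell/2)\ge\frac14\sqrt{\gamma\min(\gamma,r)}$. □

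*Proof of Theorem 5.* We keep the notation $V,a_t,\Delta_t,\gamma_t$ and suppose that $a_T>\epsilon$. By convexity, stopping a step at zero does not increase $F$ above its value before the step.

Consider a step in round $s$ that moves a weight away from zero by $\ell_s$. Let $r_s=u$ if the resulting weight is negative, and $r_s=1-l$ if it is positive. The minimized bound decreases by the binary relative entropy between the targeted mean and the current mean. By Lemma 6 and the symmetry $\phi\mapsto1-\phi$,

$$\ell_s\min(\gamma,r_s)\le8\Delta_s\sqrt{\gamma/\gamma_s}\qquad\text{for all }0\le\gamma\le\gamma_s.\tag{10}$$

Let $\mathbf g$ be the smallest subgradient of $F$ at $\mathbf v_{t-1}$. A negative weight $v_i$ contributes $|v_i|(u_i-q_i)\le|v_i|\min(\gamma_t,u_i)$ to $\mathbf g\cdot\mathbf v_{t-1}$. A positive weight contributes at most $v_i\min(\gamma_t,1-l_i)$. Summing over the earlier steps away from zero gives

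$$a_{t-1}\le\mathbf g\cdot(\mathbf v_{t-1}-\mathbf v)\le V\gamma_t+\sum_{s<t}\ell_s\min(\gamma_t,r_s).\tag{11}$$

Now define $b_t=V+8\sum_{s\le t}\Delta_s/\sqrt{\gamma_s}$. Given $t$, let $t'\le t$ be a round with the smallest priority so far. Applying (10) and (11) in round $t'$ yields

$$a_{t-1}\le a_{t'-1}\le\sqrt{\gamma_{t'}}\,b_{t'-1}\le\sqrt{\gamma_t}\,b_{t-1}.$$

Hence $b_t\le b_{t-1}(1+8\Delta_t/a_{t-1})$. Since $(1-x)^8(1+8x)\le1$ on $[0,1]$, we obtain $a_t^8b_t\le V^9$, and therefore $\gamma_t\ge(\epsilon/V)^{18}$.

By Pinsker's inequality, a full step decreases $F$ by at least $2\gamma_t^2$. At least half of the steps are full, and the total decrease is less than $V$. Thus $T<V(V/\epsilon)^{36}$. □
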